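# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE OF PENALTY SENSITIVITY ESTIMATES IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We determine when the parameter derivatives of the minimizer of the logarithmic-barrier quadratic-loss function converge uniformly to those of a local solution of a nonlinear program. The data are twice continuously differentiable, and the solution satisfies the second order sufficient conditions and the Mangasarian–Fromovitz condition. Neither linear independence nor strict complementarity is assumed. When the parameters include all linear perturbations of the objective, locally uniform convergence holds *if and only if* the binding constraints satisfy a rank condition and a curvature condition on an explicit subset of the feasible set. The trajectory is continuously differentiable up to penalty parameter zero *if and only if* the set of binding constraints is constant on that subset. The rank condition alone is equivalent to differentiability of the solution near the given parameter. Under that condition the usual estimate can have the wrong limit, but an estimate corrected by one linear program converges uniformly to the right one.

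## 1. Introduction

The purpose of this paper is to find the exact range of validity of the penalty technique for sensitivity analysis introduced by Fiacco [2]. Theorem 3.1 of [2] assumes the second order sufficient conditions, linear independence of the binding gradients, and strict complementarity. It concludes that the penalty minimizer and its multipliers are continuously differentiable jointly in the problem parameter and the penalty parameter $r$, up to $r=0$. Consequently the parameter derivatives of the minimizer converge, locally uniformly, to those of the solution.

The sensitivity theory of the *solution* has since been freed from these hypotheses in several ways. Jittorntrum [11] obtained directional derivatives without strict complementarity. Kojima [12], Shapiro [17] and Ralph and Dempe [15] allowed nonunique multipliers, and Lewis [13] obtained continuous differentiability from partial smoothness.

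Less is known about the *penalty estimate*. Wright and Orban [18] and Grossmann, Klatte and Kummer [7] analyzed the barrier trajectory of a fixed problem with dependent gradients. The studies of parameter derivatives of barrier solutions known to us [4, 10, 19] retain linear independence. We know of no earlier necessary and sufficient condition for either conclusion of Fiacco's theorem.

We assume smoothness, the second order sufficient conditions and the Mangasarian–Fromovitz condition, and include a linear perturbation of the objective among the parameters. That perturbation is needed only for the necessity statements. Section 2 introduces three conditions on the constraints, (C3) ⇒ (C2) ⇒ (C1), and shows in preparation that (C1) characterizes differentiability of the solution. Section 3 contains the main results:

(1) The penalty estimates converge locally uniformly if and only if (C2) holds (Theorem 3.1).

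(2) The trajectory is continuously differentiable up to $r=0$ if and only if (C3) holds (Theorem 3.2).

(3) A corrected estimate converges locally uniformly under (C1) alone, that is, whenever the solution is differentiable near the given parameter (Theorem 3.3).

Fiacco's hypotheses imply (C3). The examples of Section 4 show that none of these implications between conditions can be reversed. Section 5 comments on computation, and Section 6 on related results.

## 2. First order sensitivity of a solution with dependent constraints

For $\theta=(\epsilon,v)\in\mathbb R^k\times\mathbb R^n$ consider

$$\mathrm P(\theta)\qquad \min_x\ f(x,\epsilon)-v^Tx\quad\text{s.t.}\quad g_i(x,\epsilon)\ge0\ \ (i=1,\dots,m),\quad h_j(x,\epsilon)=0\ \ (j=1,\dots,p).$$

The problem of [2] is the case $v=0$. Write $c=(g,h)$, with index sets $I$ for the inequalities and $E$ for the equalities, and let

$$L(x,\lambda,\theta)=f(x,\epsilon)-v^Tx-\lambda^Tc(x,\epsilon).$$

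Thus $\lambda=(u,-w)$ in the notation of [2]. Put $z=(x,\epsilon)$ and $z^*=(x^*,0)$. The operator $\nabla$ refers to $x$, and $D$ to all arguments. For feasible $z$, define

$$B(z)=\{i:c_i(z)=0\},\qquad N(z)=\Big\{\sum_{i\in B(z)}\lambda_i\nabla c_i(z):\lambda_i\ge0\text{ for }i\in I\Big\},$$

$$V(z)=\operatorname{span}N(z),\qquad T(z)=V(z)^\perp .$$

A star denotes the value at $z^*$. Let $d=\dim V^*$ and $\nu^*=\nabla f(z^*)$. To exclude a trivial case, assume $B^*\ne\emptyset$.

*The following hypotheses are in force throughout.*

(i) The functions $f,g,h$ are $C^2$ near $z^*$.

(ii) The point $x^*$ is a Kuhn–Tucker point of $\mathrm P(0)$. For some multiplier, $y^T\nabla^2Ly>0$ for every $y\neq0$ such that $\nu^{*T}y=0$, $\nabla c_i^Ty\ge0$ $(i\in I\cap B^*)$ and $\nabla c_i^Ty=0$ $(i\in E)$.

(iii) The $\nabla h_j(z^*)$ are linearly independent, and some vector orthogonal to them has positive inner product with every binding $\nabla g_i(z^*)$.

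By (ii), $x^*$ is a strict local minimizer [3]. Hypothesis (iii) is the Mangasarian–Fromovitz condition. It has three standard consequences for $z$ near $z^*$, the last due to Robinson [16]. Local minimizers are Kuhn–Tucker points, and

$$|\lambda|\le C\Big|\sum\lambda_i\nabla c_i(z)\Big|\quad\text{if }\lambda_I\ge0\text{ and }\lambda\text{ vanishes off }B^*,\tag{2.1}$$

$$\operatorname{dist}\big(x,\{x':(x',\epsilon)\text{ feasible}\}\big)\le C\big(|\min(g(z),0)|+|h(z)|\big).\tag{2.2}$$

Here and below, $C$ denotes a positive constant valid on a sufficiently small neighborhood.

Call $(z,\nu)$ a *normal pair* if $z$ is feasible and $\nu\in N(z)$. Thus $x$ is a Kuhn–Tucker point of $\mathrm P(\theta)$ exactly when $(z,\nabla f(z)-v)$ is a normal pair. The pair is *strict* if $\nu$ lies in the relative interior of $N(z)$, that is, if $\nu$ has a representation with $\lambda_i>0$ for all binding inequalities. By (2.1), the set of normal pairs is locally closed. By (2.1) and Taylor's formula, a normal pair satisfies

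$$\nu^T(x'-x)\ge-C|\nu|\big(|x'-x|^2+|h(x',\epsilon)|\big)\quad\text{if }g(x',\epsilon)\ge0 .\tag{2.3}$$

Our conditions concern the set

$$M=\{z\text{ feasible}:\ \mathrm P(0)\text{ has a multiplier at }x^*\text{ vanishing off }B(z)\}.$$

There are finitely many index sets, so (2.1) shows that $z\in M$ for every normal pair near $(z^*,\nu^*)$. Conversely, $\operatorname{dist}(\nu^*,N(z))\le C|z-z^*|$ on $M$. Each condition is required *at every $z\in M$ near $z^*$*.

**(C1)** Both $\nabla c_{B(z)}(z)$ and $Dc_{B(z)}(z)$ have rank $d$.

**(C2)** (C1) holds, and

$$\sum_{i\in B(z)}\mu_i\nabla c_i(z)=0\quad\Longrightarrow\quad\sum_{i\in B(z)}\mu_i\,y^T\nabla^2c_i(z)\,y=0\ \text{ for all }y\in T(z).\tag{2.4}$$

**(C3)** $B(z)=B^*$.

Under linear independence and strict complementarity, the only multiplier is positive on $I\cap B^*$, so (C3) holds.

**Lemma 2.1** (parametrization of the normal pairs). *For small $s>0$, the map $(z,\nu)\mapsto(x-s\nu,\epsilon)$ takes a neighborhood of $(z^*,\nu^*)$ in the set of normal pairs homeomorphically onto a neighborhood of $(x^*-s\nu^*,0)$. If a pair in this neighborhood is not strict, there are normal pairs $((x_t,\epsilon),\nu_t)$, for a sequence $t\downarrow0$, with*

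$$\nu_t-\nu=O(t),\qquad (x_t-x)/t\to y\notin T(z).$$

**Proof.** Consider normal pairs with $x$ in a small closed ball about $x^*$ and $|\nu|\le|\nu^*|+1$. For two such pairs with the same $\epsilon$, (2.3) gives $(\nu-\nu')^T(x-x')\le C|x-x'|^2$. Hence, for small $s$,

$$|x-x'|\le2\,|(x-s\nu)-(x'-s\nu')| ,$$

and the map is injective.

Let $(\pi,\epsilon)$ be near $(x^*-s\nu^*,0)$, and let $x$ be a feasible point of the ball nearest to $\pi$. By (2.2), $x$ exists and $|x-\pi|<s(|\nu^*|+1)$. For small $s$ it is interior to the ball, so $(x-\pi)/s\in N(z)$. This constructs the inverse, which is continuous by uniqueness and compactness.

If $(z,\nu)$ is not strict, there is a unit vector $e\in V(z)$ with $e^T\nu=0$ and $e^TN(z)\ge0$. By (2.2), some feasible $\hat x_t$ lies within $Ct^2$ of $x+te$. Let $((x_t,\epsilon),\nu_t)$ be the pair corresponding to $\pi=x-s\nu+te$. Then $|x_t-x|\le2t$ and $\nu_t-\nu=O(t)$. Since $|x_t-\pi|\le|\hat x_t-\pi|$,

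$$|x_t-x-te|^2+2s\nu^T(x_t-x)\le Ct^4+Cst^2 ,$$

with $C$ independent of $s$. By (2.3), any cluster point $y$ of $(x_t-x)/t$ satisfies $|y-e|^2\le Cs<1$. Hence $y\notin T(z)$. ∎

We shall twice use the following observation. Let $\Omega$ be a small open ball about $\nu^*$ that meets $N(z)$, and suppose all normal pairs $(z,\nu)$ with $\nu\in\Omega$ are strict. Then $N(z)\cap\Omega$ is open and closed in the convex set $V(z)\cap\Omega$, so

$$N(z)\cap\Omega=V(z)\cap\Omega .\tag{2.5}$$

Suppose also that $\Omega$ contains the ball of radius $\delta$ about a point of $N(z)$. By (2.1), every unit vector of $V(z)$ is then a combination of binding gradients with coefficients at most $C/\delta$. Hence

$$\text{the nonzero singular values of }\nabla c_{B(z)}(z)\text{ are at least }\delta/C.\tag{2.6}$$

A *basis* is a set $J\subset B^*$ of $d$ indices whose gradients at $z^*$ are independent. For $a\in T^*$, the equations $c_J(x^*+a+b,\epsilon)=0$ have a locally unique $C^2$ solution $b=\varphi_J(a,\epsilon)\in V^*$.

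**Lemma 2.2** (structure of $M$). *Suppose all normal pairs near $(z^*,\nu^*)$ are strict. Then the following hold near $z^*$, for some $\rho>0$.*

(a) *For $z\in M$, the set $B(z)$ contains a basis, $\dim V(z)=d$, and $N(z)$ contains every vector of $V(z)$ within distance less than $\rho$ of $\nu^*$.*

(b) *$M$ is a graph $x=x^*+a+\varphi(a,\epsilon)$, with $a\in T^*$ and $\varphi$ continuous and $V^*$-valued. If $z\in M$, $b\in V^*$ is small, and $g(x+b,\epsilon)\ge0$, then*

$$\nu^{*T}b\ge\tfrac14\rho|b|-C|h(x+b,\epsilon)| .\tag{2.7}$$

(c) *$V^*$ is spanned by vectors $\bar\nu$ for each of which $\bar\nu^T\varphi$ is, near the origin, the maximum of some of the functions $\bar\nu^T\varphi_J$.*

**Proof.** The last assertion of (a) is (2.5). By (2.6), $\dim V(z)=\operatorname{rank}\nabla c_{B(z)}(z^*)$ for $z\in M$ near $z^*$.

Suppose first that $z\in M$ and $B(z)$ contains a basis. Then $V(z)$ has dimension $d$ and is close to $V^*$. The projection of $\nu^*-\frac12\rho b/|b|$ onto $V(z)$ lies within $\rho/8$ of that vector, and so belongs to $N(z)$. Applying (2.3) to this projection proves (2.7) at such points.

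Choose $\bar\nu\in V^*$ with $|\bar\nu-\nu^*|<\rho/8$, outside the span of any $d-1$ binding gradients at $z^*$. Take it so close to $\nu^*$ that any set of constraints whose gradients at $z^*$ generate $\bar\nu$, with the required signs, also generates $\nu^*$. Such vectors $\bar\nu$ span $V^*$. Call a basis *admissible* if it represents $\bar\nu$ at $z^*$ with positive coefficients on its inequalities.

For given $(a,\epsilon)$, minimize $\bar\nu^Tx$ over the feasible points of $x^*+a+V^*$. At $(a,\epsilon)=0$ this problem satisfies (iii), and $x^*$ is a strict local minimizer by (2.7). By (2.2) for this problem, there are local minimizers $z_1\to z^*$ as $(a,\epsilon)\to0$, and their multipliers are bounded. Passing to limits shows that, for small $(a,\epsilon)$, the gradients at $z^*$ indexed by $B(z_1)$ generate $\bar\nu$. Thus $z_1\in M$. By Carathéodory's theorem and the choice of $\bar\nu$, the set $B(z_1)$ contains an admissible basis.

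Let $z_0\in M$ be near $z^*$ and have the same $(a,\epsilon)$. Choose $\nu_0\in N(z_0)$ within $\rho/8$ of $\nu^*$. Then (2.7) at $z_1$ and (2.3) at $z_0$ give

$$\tfrac18\rho|x_0-x_1|\le\nu_0^T(x_0-x_1)\le C|x_0-x_1|^2 ,$$

so $z_0=z_1$. This proves (a) and (b); the function $\varphi$ is continuous because $M$ is locally closed.

For an admissible $J$, we have $c_J(x^*+a+\varphi,\epsilon)=G(\varphi-\varphi_J)$, where $G$ is close to the Jacobian of $c_J$ on $V^*$ at $z^*$. Hence $\bar\nu=G^T\lambda'$ with $\lambda'$ positive on the inequalities, and feasibility gives $\bar\nu^T(\varphi-\varphi_J)\ge0$. Equality holds for an admissible basis contained in $B(z)$. This proves (c). ∎

**Lemma 2.3** (differentiable maxima). *If the maximum $\psi$ of finitely many $C^2$ functions $\psi_i$ is differentiable on an open set, it is $C^2$ there.*

**Proof.** Wherever $\psi=\psi_i$, the gradients agree. Hence $\psi$ is $C^1$.

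Fix a point, say $0$, and discard the functions with $\psi_i(0)<\psi(0)$. Let $Q_i=D^2\psi_i(0)$. Choose $e\ne0$ so that distinct matrices $Q_i$ give distinct values $e^TQ_ie$. Let $A$ be the set of indices giving the largest value, and put $\psi_A=\max_{i\in A}\psi_i$. On a small open ball about $0$, each $\psi_j-\psi_i$ with $i\in A$, $j\notin A$ has negative second derivative in every direction near $e$. Let $O$ be the open subset of the ball where $\psi>\psi_A$.

Suppose a chord in such a direction meets both $O$ and its complement. Parametrize it so that an interval $(0,t_1)$ lies in $O$ while $t=0$ does not. Choose $i\in A$ attaining the maximum at $t=0$. Then $\chi=\psi-\psi_i\ge0$ has $\chi(0)=\chi'(0)=0$. On $(0,t_1)$, the function $\chi'$ is a continuous selection of the strictly decreasing functions $(\psi_j-\psi_i)'$, $j\notin A$. It is therefore strictly decreasing, and $\chi<0$ there, a contradiction.

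So each such chord lies in $O$ or misses it. The directions near $e$ span the space, so $O$ is also closed in the ball. Since $0\notin O$, we get $\psi=\psi_A$ near $0$. The $\psi_i$, $i\in A$, have the same first and second derivatives at $0$, so $D^2\psi(0)$ exists and equals their common Hessian.

Apply this result at nearby points to the representation $\psi=\psi_A$. It shows that $D^2\psi$ equals one of the $D^2\psi_i$, $i\in A$, at each of them. Hence $D^2\psi$ is continuous at $0$. ∎

**Theorem 2.1** (differentiability of the solution). *Under* (i)–(iii), *the following are equivalent.*

(a) *There is a differentiable function $x(\theta)$ near $0$, with $x(0)=x^*$, such that $x(\theta)$ is a Kuhn–Tucker point of $\mathrm P(\theta)$.*

(b) *Condition* (C1) *holds.*

*In that case all normal pairs near $(z^*,\nu^*)$ are strict, and $\varphi$ is $C^2$. Moreover, $x(\theta)$ is $C^1$, is the only Kuhn–Tucker point in a fixed neighborhood of $x^*$, and satisfies the second order sufficient conditions.*

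**Proof.** Assume (a). The map $\theta\mapsto((x(\theta),\epsilon),\nabla f(x(\theta),\epsilon)-v)$ is continuous and injective. By Lemma 2.1 and invariance of domain, its image contains all normal pairs near $(z^*,\nu^*)$.

For $i\in B(z)$, the function $\theta'\mapsto c_i(x(\theta'),\epsilon')$ has a minimum at $\theta$. Therefore

$$\nabla c_i^T\,\partial x/\partial v=0,\qquad \nabla c_i^T\,\partial x/\partial\epsilon+\partial c_i/\partial\epsilon=0 .$$

The second equation shows that the two ranks in (C1) agree. If a pair were not strict, the points $x_t$ of Lemma 2.1 would have the form $x(\epsilon,v+O(t))$. The first equation would then give $y\in T(z)$, a contradiction. Lemma 2.2(a) now yields (C1).

Assume (b), and suppose a small open product neighborhood of $(z^*,\nu^*)$ contains a pair that is not strict. Choose such a pair with $B(z)$ as small as possible. In Lemma 2.1 we may assume that $B(x_t,\epsilon)=J$ is constant. Then $J\subset B(z)$, and $\nabla c_i(z)^Ty=0$ for $i\in J$. Since $y\notin T(z)$, we have $\operatorname{rank}\nabla c_J(z)<d$, and in particular $J\ne B(z)$.

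By minimality, (2.6) applies at $(x_t,\epsilon)$ with $\delta$ independent of $t$. By (C1), the matrix $\nabla c_J(x_t,\epsilon)$ has $d$ nonzero singular values. Letting $t\to0$ gives $\operatorname{rank}\nabla c_J(z)\ge d$, a contradiction. Thus Lemma 2.2 applies.

For $z\in M$ and any basis $J\subset B(z)$, the graph of $D\varphi_J$ is $\ker Dc_J(z)$. By (C1) this equals $\ker Dc_{B(z)}(z)$, whatever the choice of $J$. Locally $\varphi$ is a selection of these $\varphi_J$, so it is differentiable. By Lemmas 2.2(c) and 2.3, it is $C^2$. Also, $T(z)$ is the range of $Z=\mathrm{Id}+\partial\varphi/\partial a$.

Restrict the objective and the constraints to $M$:

$$F(a,\theta)=f(x,\epsilon)-v^Tx,\qquad \sigma_i(a,\epsilon)=c_i(x,\epsilon),\qquad\text{where }x=x^*+a+\varphi(a,\epsilon).$$

Put $F''=\nabla_a^2F$ and $S_i=\nabla_a^2\sigma_i$. We have $\sigma_i\ge0$ on $I$ and $\sigma_i\equiv0$ on $E$. Thus for $i\in B(z)$, $D\sigma_i=0$ and $D^2\sigma_i$ is positive semidefinite.

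By Lemma 2.2(a), the Kuhn–Tucker points near $x^*$ are exactly the points of $M$ with $\nabla_aF=0$. For any multiplier at such a point, $\nabla L=0$ gives

$$Z^T\nabla^2L\,Z=F''-\sum\lambda_iS_i .\tag{2.8}$$

By (ii), $F''(0,0)$ is positive definite. The implicit function theorem gives a unique $C^1$ solution $a(\theta)$, and hence $x(\theta)$.

Call a multiplier at $x(\theta)$ *dominant* if $\lambda_iS_i=0$ for all $i$. We show that one exists. For fixed $\epsilon$, the points $a$ near which the binding set is constant are dense: in any open set, take a point with the fewest binding constraints. Choose such points tending to $a(\theta)$, with a common binding set $J$. By continuity, $S_i=0$ at $a(\theta)$ for $i\in J$.

At each chosen point $z'$, project $\nabla f(x(\theta),\epsilon)-v$ onto $V(z')$. The projections lie in $N(z')$ and converge to that vector. By (2.1), their coefficients cluster at a multiplier supported in $J$, which is dominant.

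By strictness, the cone of directions in (ii), formed at $x(\theta)$, is $T(z)$. So (2.8) with a dominant multiplier gives the second order sufficient conditions. ∎

Under (C1), every $z\in M$ near $z^*$ equals $(x(\theta),\epsilon)$ for some small $\theta$. Let $\lambda$ be a multiplier at $x(\theta)$ for which (2.8) is nonsingular. Define the matrix $X=X(\theta,\lambda)$ by

$$\nabla c_i^TX+\partial_\theta c_i=0\quad(i\in B(z)),\qquad Z^T(\nabla^2L\,X+\partial_\theta\nabla L)=0 .\tag{2.9}$$

Equivalently, with $Y=\partial\varphi/\partial\theta$, we have $X=Y+ZA$, where

$$\Big(F''-\sum\lambda_iS_i\Big)A+\partial_\theta\nabla_aF-\sum\lambda_i\,\partial_\theta\nabla_a\sigma_i=0 .\tag{2.10}$$

**Corollary 2.1** (the derivative and the curvature condition). *Under* (C1), *statements* (a)–(c) *hold for $\theta$ near $0$ and $z=(x(\theta),\epsilon)$.*

(a) *$dx/d\theta=X(\theta,\lambda)$ for every dominant multiplier $\lambda$.*

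(b) *The dominant multipliers are those that maximize the trace of $\nabla^2L$ restricted to $T(z)$. The maximum is continuous in $\theta$.*

(c) *Condition* (2.4) *holds at $z$ if and only if $S_i=0$ for all $i\in B(z)$.*

*Furthermore,* (C3) *implies* (C2).

**Proof.** Since $D^2\sigma_i$ is semidefinite for binding $i$, the equation $\lambda_iS_i=0$ implies $\lambda_i\partial_\theta\nabla_a\sigma_i=0$. For dominant $\lambda$, (2.10) is therefore the derivative of $\nabla_aF=0$. This proves (a).

Part (b) follows from (2.8), the maximum being $\operatorname{tr}((Z^TZ)^{-1}F'')$.

For $\mu$ as in (2.4), $Z^T(\sum\mu_i\nabla^2c_i)Z=\sum\mu_iS_i$. This gives one direction of (c). For the other, take $\mu$ to be a strictly complementary multiplier minus a dominant one.

Now assume only (C3). A pair that is not strict would give, by Lemma 2.1, points of $M$ with a smaller binding set. So Lemma 2.2 applies, and $\varphi=\varphi_J$ for any basis $J$. All $c_i$, $i\in B^*$, vanish on this manifold of codimension $d$. This gives (C1) and $\sigma_i\equiv0$ for $i\in B^*$, and hence (C2). ∎

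## 3. Convergence of the penalty estimates

For $r>0$ let

$$W(x,\theta,r)=f(x,\epsilon)-v^Tx-r\sum_{i=1}^m\ln g_i(x,\epsilon)+\frac1{2r}\sum_{j=1}^ph_j(x,\epsilon)^2 .$$

A *stationary point* is a point with $g>0$ and $\nabla W=0$. Define

$$\lambda_i=r/c_i,\quad q_i=r/c_i^2\quad(i\in I),\qquad \lambda_i=-c_i/r,\quad q_i=1/r\quad(i\in E).\tag{3.1}$$

Then $\nabla W=\nabla L$. For a vector $\lambda'$ and a number $t>0$, put

$$H(\lambda',t)=\nabla^2L(x,\lambda',\theta)+t\sum q_i\nabla c_i\nabla c_i^T,$$

$$\mathcal X(\lambda',t)=-H(\lambda',t)^{-1}\Big(\partial_\theta\nabla L(x,\lambda',\theta)+t\sum q_i\nabla c_i\,\partial_\theta c_i\Big).\tag{3.2}$$

Thus $\nabla^2W=H(\lambda,1)$. The derivative of a nondegenerate stationary point is $\mathcal X(\lambda,1)$, which is the estimate (3.15) of [2].

Let $U$ be a small closed ball about $x^*$. For small $(\theta,r)$, $W$ has a minimizer in the interior of $U$, by the classical argument [3]. Indeed, (2.2) gives a feasible point tending to $x^*$. A step of length $r$ from it along the vector in (iii) gives $W\le f(z^*)+o(1)$. Hence the minimizers over $U$ tend to $x^*$ as $(\theta,r)\to0$.

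By (2.1), $\lambda$ is bounded at all stationary points in $U$. Thus

$$g_i\ge r/C,\qquad |h|\le Cr,\qquad q_i\le C/r,\tag{3.3}$$

and cluster points of $(x,\lambda)$ as $r\to0$ satisfy the Kuhn–Tucker conditions.

Under (C1), write a stationary point as $x=x^*+a+\varphi(a,\epsilon)+b$, with $a\in T^*$ and $b\in V^*$. Below, $F$, $\sigma_i$, $Z$ and $Y$ are evaluated at this $a$ unless otherwise stated.

**Lemma 3.1** (uniform estimates). *Under* (C1), *for small $(\theta,r)$, every stationary point in $U$ satisfies*

$$|b|\le Cr,\qquad q_i|D\sigma_i|^2\le C,\qquad |x-x(\theta)|\le C\sqrt r,$$

$$\nabla_aF=\sum\lambda_i\nabla_a\sigma_i+O(r).\tag{3.4}$$

*Suppose $(\theta,r)\to(\bar\theta,0)$ and (2.4) holds at $x(\bar\theta)$. Then $q_i|\nabla_a\sigma_i|^2\to0$ for all $i$.*

**Proof.** From $b^T\nabla L=0$,

$$(\nabla f-v)^Tb=\sum\lambda_i(c_i-\sigma_i)+O(|b|^2)\le mr+C|b|^2 .$$

Since $\nabla f-v$ is close to $\nu^*$, (2.7) and (3.3) give $|b|\le Cr$. Equation (3.4) follows from $Z^T\nabla L=0$. Also $c_i=\sigma_i+O(r)$, so by (3.3), $c_i\ge(\sigma_i+r)/C$ for $i\in I$.

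We use Glaeser's inequality [6]. Let $\sigma\ge0$ vanish at a point, and let $\|D^2\sigma\|\le K$ near that point. Near it we then have $0\le\sigma(\omega-D\sigma(\omega)/K)\le\sigma(\omega)-|D\sigma(\omega)|^2/(2K)$, so that

$$|D\sigma|^2\le2K\sigma .$$

Hence $|D\sigma_i|^2\le C\sigma_i$ near the origin for all $i$; for $i\notin B^*$ this is trivial. For $i\in I$ it follows that

$$q_i|D\sigma_i|^2\le\frac{Cr\sigma_i}{(\sigma_i+r)^2}\le C,\qquad \lambda_i|D\sigma_i|\le\frac{Cr\sqrt{\sigma_i}}{\sigma_i+r}\le C\sqrt r .$$

By (3.4) and the local strong convexity of $F(\cdot,\theta)$, we get $|a-a(\theta)|\le C\sqrt r$.

Finally, suppose (2.4) holds at $x(\bar\theta)$. For a constraint binding there, $S_i=0$, so Glaeser's inequality in the variable $a$ holds with arbitrarily small $K$. For the other constraints, $q_i\to0$. ∎

**Lemma 3.2** (passage to the limit). *Assume* (C1). *Consider a sequence of stationary points in $U$ with $(\theta,r)\to(\bar\theta,0)$, where $\bar\theta$ is near $0$. Let $t\le1$ and $t/r\to\infty$. Let $\lambda'$ tend to a multiplier $\bar\lambda$ at $x(\bar\theta)$ for which (2.8) is positive definite. Then $H(\lambda',t)$ is eventually positive definite, and $\mathcal X(\lambda',t)$ is bounded. If also $tq_i|\nabla_a\sigma_i|^2\to0$ for all $i$, then $\mathcal X(\lambda',t)\to X(\bar\theta,\bar\lambda)$.*

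**Proof.** Since $|b|\le Cr$,

$$Z^T\nabla c_i=\nabla_a\sigma_i+O(r),\qquad \nabla c_i^TY+\partial_\theta c_i=\partial_\theta\sigma_i+O(r).\tag{3.5}$$

By Lemma 3.1, both expressions remain bounded after multiplication by $\sqrt{q_i}$.

Write any vector as $y=Z\alpha+\beta$, with $\alpha\in T^*$ and $\beta\in V^*$. By Lemma 2.2(a), there is a basis $J$ with $\sigma_J(a,\epsilon)=0$. For $i\in J$ we have $q_i\ge1/(Cr)$ and $\nabla c_i^Ty=\nabla c_i^T\beta+O(r|\alpha|)$. Therefore

$$\sum q_i(\nabla c_i^Ty)^2\ge|\beta|^2/(Cr)-Cr|\alpha|^2 .\tag{3.6}$$

Also $y^T\nabla^2Ly\ge|\alpha|^2/C-C|\beta|^2$. Far along the sequence, it follows that

$$|\alpha|^2+\frac tr|\beta|^2+t\sum q_i(\nabla c_i^Ty)^2\le C\,y^THy .\tag{3.7}$$

Now take $y=(\mathcal X-Y)\eta$ for a unit vector $\eta$. By (3.2),

$$Hy=-(\nabla^2L\,Y+\partial_\theta\nabla L)\eta-t\sum q_i\nabla c_i\,(\nabla c_i^TY+\partial_\theta c_i)\eta .$$

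Multiplying by $y^T$ and using (3.5) and (3.7) gives $y^THy\le C(y^THy)^{1/2}$. So $\alpha$ and $\sqrt{tq_i}\,\nabla c_i^Ty$ are bounded, and $\beta\to0$. Multiplying by $Z^T$ instead gives

$$Z^T(\nabla^2L\,\mathcal X+\partial_\theta\nabla L)\eta=-\sum\big(\sqrt{tq_i}\,Z^T\nabla c_i\big)\sqrt{tq_i}\,\big(\nabla c_i^Ty+(\nabla c_i^TY+\partial_\theta c_i)\eta\big).$$

Under the last hypothesis the right side tends to zero. Every cluster point of $\mathcal X$ then solves (2.9). ∎

**Proposition 3.1** (the trajectory of a differentiable solution). *Assume* (C1), *and let $\nabla^2L$ be positive definite on $T^*$ for every multiplier at $x^*$. Then, for small $(\theta,r)$ with $r>0$:*

(a) *$W$ has exactly one stationary point $x(\theta,r)$ in $U$. This point is $C^1$ in $(\theta,r)$, $\nabla^2W$ is positive definite there, and $\partial x/\partial\theta$ is uniformly bounded.*

(b) *For fixed $\theta$, $\partial x/\partial\theta\to X(\theta,\lambda^c)$ as $r\downarrow0$. Here $\lambda^c$ maximizes $\sum_{I\cap B(z)}\ln\lambda_i-\frac12\sum_E\lambda_i^2$ over the multipliers at $z=(x(\theta),\epsilon)$.*

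(c) *This limit equals $dx/d\theta$ if and only if (2.4) holds at $z$.*

**Proof.** By compactness, (2.8) is positive definite for all multipliers at all $x(\theta)$ with $\theta$ near $0$. Apply Lemma 3.2 with $t=1$ along arbitrary sequences $(\theta,r)\to0$. It shows that, for small $(\theta,r)$, every stationary point in $U$ has a positive definite Hessian and a uniformly bounded derivative.

Fix $\theta$ and let $r\downarrow0$. Put $\alpha=a-a(\theta)$. Expanding (3.4) about $a(\theta)$ gives

$$\Big(F''-\sum_{B(z)}\lambda_iS_i\Big)\alpha=o(|\alpha|)+O(r).$$

The matrix is uniformly positive definite, so $\alpha=O(r)$. Hence $\xi=(x-x(\theta))/r$ is bounded.

A cluster point $(\bar\xi,\bar\lambda)$ satisfies $\nabla c_i^T\bar\xi=1/\bar\lambda_i$ on $I\cap B(z)$ and $\nabla c_i^T\bar\xi=-\bar\lambda_i$ on $E$. For any multiplier $\lambda'$, we have $\sum_{B(z)}(\lambda'_i-\bar\lambda_i)\nabla c_i^T\bar\xi=0$. This is the optimality condition for the strictly concave problem in (b), so $\lambda\to\lambda^c$. Moreover $\nabla_a\sigma_i=O(r)$ for $i\in B(z)$, and $q_i\to0$ for the other $i$. Lemma 3.2 now gives (b), for any choice of stationary points.

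We turn to uniqueness. The stationary points are nondegenerate. By (3.3) and Lemma 3.1, they stay locally in compact subsets of $\operatorname{int}U\cap\{g>0\}$. Their number is therefore finite and locally constant in $(\theta,r)$, and it suffices to count them at $\theta=0$ for small $r$.

Two such points are both $x^*+O(r)$, with multipliers tending to $\lambda^c$. On the segment joining them, each $c_i$ differs from its linear interpolant by $O(r^2)$. So, uniformly on the segment, the vector $\lambda$ of (3.1) tends to $\lambda^c$, and $q_i\to\infty$ for $i\in B^*$. The matrix $\nabla^2L(x^*,\lambda^c,0)+K\sum_{B^*}\nabla c_i\nabla c_i^T$ is positive definite for large $K$. Hence $\nabla^2W$ is positive definite on the segment, and the two points coincide. This proves (a).

If (2.4) holds at $z$, then $\lambda^c$ is dominant and the limit is correct. Conversely, suppose the limit is correct. The $v$-columns of (2.10) give $(\sum\lambda^c_iS_i)\,\partial a/\partial v=0$. But $\partial a/\partial v=F''^{-1}Z^T$ maps onto $T^*$, and $\lambda^c$ is strictly complementary. Hence $S_i=0$ on $B(z)$. ∎

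**Theorem 3.1** (uniform convergence of the penalty estimates). *Under* (i)–(iii), *the following are equivalent.*

(a) *For $\theta$ in a neighborhood of $0$ and all small $r>0$, there are stationary points $x(\theta,r)$ of $W$, of class $C^1$ in $\theta$, such that $x(0,r)\to x^*$ and $\partial x(\theta,r)/\partial\theta$ converges uniformly as $r\downarrow0$.*

(b) *Condition* (C2) *holds.*

*In that case, for small $(\theta,r)$, the point $x(\theta,r)$ is the only stationary point in $U$, and $\nabla^2W$ is positive definite there. Uniformly for $\theta$ near $0$,*

$$x(\theta,r)=x(\theta)+O(\sqrt r),\qquad \partial x(\theta,r)/\partial\theta\to dx(\theta)/d\theta .$$

**Proof.** Assume (b). By Corollary 2.1(c) every multiplier is dominant, so Proposition 3.1 applies. Let $(\theta,r)\to(\bar\theta,0)$, with $\bar\theta$ in a small closed ball. Along any subsequence on which $\lambda$ converges, Lemmas 3.1 and 3.2 and Corollary 2.1(a) give

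$$\partial x(\theta,r)/\partial\theta\to dx(\bar\theta)/d\theta .$$

Since $dx/d\theta$ is continuous, the convergence is uniform on the ball. The estimate for $x(\theta,r)$ is in Lemma 3.1.

Assume (a). On a small ball, $x(\theta,r)$ converges uniformly, together with its derivative, to a $C^1$ function whose values are Kuhn–Tucker points. By Theorem 2.1, (C1) holds and the limit is $x(\theta)$.

Fix $\bar\theta$ in the interior of the ball, and let $z$, $F''$, $Z$ and $S_i$ refer to $x(\bar\theta)$. For $\zeta\in\mathbb R^n$ put

$$\alpha_r(\zeta)=\frac{a\big(\bar\theta+(0,\sqrt r\,\zeta),\,r\big)-a(\bar\theta)}{\sqrt r},$$

where $a(\theta,r)$ is the $T^*$-component of $x(\theta,r)-x^*$. By Lemma 3.1, $\alpha_r(0)$ tends to some $\alpha_0$ along a sequence $r\downarrow0$. By uniform convergence of the derivatives, along the same sequence and for every $\zeta$,

$$\alpha_r(\zeta)\to\alpha(\zeta)=\alpha_0+F''^{-1}Z^T\zeta .$$

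Divide (3.4) by $\sqrt r$, and pass to a further subsequence on which the multipliers tend to a limit $\lambda(\zeta)$. This gives

$$F''\alpha_0=\sum_{i\in I\cap B(z)}\lambda_i(\zeta)\,S_i\,\alpha(\zeta).\tag{3.8}$$

For each index in this sum, $c_i=\sigma_i+O(r)=O(r)$. Hence $\lambda_i(\zeta)>0$.

The vector $\alpha(\zeta)$ ranges over all of $T^*$. Choosing $\alpha(\zeta)=0$ in (3.8) shows that $\alpha_0=0$. Multiplying (3.8) by $\alpha(\zeta)^T$ then shows that each semidefinite matrix $S_i$ vanishes. By Corollary 2.1(c), (2.4) holds at $z$. These points $z$ cover $M$ near $z^*$, so (C2) holds. ∎

We next characterize the stronger conclusion of [2, Theorem 3.1], in which $r$ is also a variable of differentiation.

**Theorem 3.2** (differentiability up to $r=0$). *Under* (i)–(iii), *the following are equivalent.*

(a) *There is a function $x(\theta,r)$, of class $C^1$ for $\theta$ near $0$ and small $r\ge0$, with $x(0,0)=x^*$, that is a stationary point of $W$ when $r>0$.*

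(b) *Condition* (C3) *holds.*

*In that case there is a $C^1$ function $(x,u,w)(\theta,r)$ on a full neighborhood of $(0,0)$ satisfying*

$$\nabla L=0,\qquad u_ig_i=r,\qquad h_j=w_jr .\tag{3.9}$$

*For $r>0$, its first component is the minimizer of Theorem 3.1. The function is $C^l$ if the data are $C^{l+1}$, and analytic if they are analytic.*

**Proof.** Assume (a). The points $x(\theta,0)$ are Kuhn–Tucker points, so Theorem 2.1 applies and $x(\theta,0)=x(\theta)$. Put $\xi(\theta)=\partial x(\theta,0)/\partial r$, and fix $\theta$.

As $r\downarrow0$, $c_i/r\to\nabla c_i^T\xi$ for $i\in B(z)$. The multipliers are bounded. Hence $\lambda_i\to1/(\nabla c_i^T\xi)$ on $I\cap B(z)$, $\lambda_i\to-\nabla c_i^T\xi$ on $E$, and $\lambda_i\to0$ otherwise. Passing to the limit in $\xi^T\nabla L=0$ yields

$$(\nabla f-v)^T\xi+\sum_{j=1}^p(\nabla h_j^T\xi)^2=\#\big(I\cap B(z)\big).\tag{3.10}$$

The left side is continuous in $\theta$, and the right side is an integer. It is therefore constant near $0$. Since $B(z)\subset B^*$, (C3) follows.

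Assume (b). Then $\varphi=\varphi_J$, and $\sigma_i\equiv0$ for $i\in B^*$. For these $i$,

$$c_i(x^*+a+\varphi+b,\epsilon)=G_i(a,b,\epsilon)^Tb,$$

where $G_i$ is the average, over the segment from $0$ to $b$, of the $V^*$-component of $\nabla c_i$. It is of class $C^1$. Substitute $b=r\zeta$ with $\zeta\in V^*$, and put

$$\lambda_i=1/(G_i^T\zeta)\quad(i\in I\cap B^*),\qquad\lambda_i=-G_i^T\zeta\quad(i\in E),\qquad\lambda_i=r/c_i\quad(i\notin B^*).$$

The last two equations of (3.9) now hold identically. The first is equivalent to the vanishing of $Z^T\nabla L$ and of the $V^*$-component of $\nabla L$. Both are $C^1$ functions of $(a,\zeta,\theta,r)$.

At $r=0$, the former is $\nabla_aF(a,\theta)$, which does not depend on $\zeta$. At $(a,\theta,r)=0$, the latter is the gradient on $V^*$ of

$$\Phi(\zeta)=\nu^{*T}\zeta-\sum_{I\cap B^*}\ln(\nabla c_i^T\zeta)+\tfrac12\sum_E(\nabla c_i^T\zeta)^2 .$$

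The domain of $\Phi$ is nonempty by (iii), and its Hessian is positive definite. Writing $\nu^*$ in terms of a strictly complementary multiplier shows that $\Phi$ has compact level sets. So $\Phi$ has a minimizer $\zeta^*$.

At $(0,\zeta^*,0,0)$, the Jacobian of our system in $(a,\zeta)$ is block triangular, with diagonal blocks $F''$ and $D^2\Phi$. The implicit function theorem gives the solution and its stated smoothness. For $r>0$ this solution is a stationary point, and Theorem 3.1 identifies it. ∎

When (C1) holds but (C2) fails, the solution is differentiable and the usual estimate does not converge uniformly. Two changes to (3.2) remove the defect: we reduce the weights $q_i$, and we choose a different multiplier.

At a stationary point $x$ of $W$, let

$$\Pi=\Big(\mathrm{Id}+\sqrt r\sum q_i\nabla c_i\nabla c_i^T\Big)^{-1},$$

and let $\hat\lambda$ be any solution of the linear program

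$$\max_{\lambda'}\ \operatorname{tr}\big(\Pi\,\nabla^2L(x,\lambda',\theta)\big)\quad\text{s.t.}\quad\lambda'_I\ge0,\quad\|\nabla L(x,\lambda',\theta)\|_\infty+\sum_{i\in I}\lambda'_ic_i\le r^{1/4}.\tag{3.11}$$

**Theorem 3.3** (a corrected estimate). *Assume* (i)–(iii) *and* (C1). *For small $(\theta,r)$, the matrix $\mathcal X(\hat\lambda,\sqrt r)$ is well defined at every stationary point in $U$. As $r\downarrow0$,*

$$\mathcal X(\hat\lambda,\sqrt r)\to dx(\theta)/d\theta ,$$

*uniformly for $\theta$ near $0$ and over all choices of the stationary point and of $\hat\lambda$.*

**Proof.** A feasible vector of (3.11) has $\lambda'_i=O(r^{1/4})$ for $i\notin B^*$. By (2.1), the feasible set is therefore uniformly bounded. Since $|x-x(\theta)|\le C\sqrt r$, it contains every multiplier at $x(\theta)$ when $r$ is small. Thus $\hat\lambda$ exists.

Let $(\theta,r)\to(\bar\theta,0)$ along a sequence on which $\hat\lambda\to\bar\lambda$. Then $\bar\lambda$ is a multiplier at $\bar z=(x(\bar\theta),\bar\epsilon)$.

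For any $e$, the vector $\Pi e$ minimizes $|y-e|^2+\sqrt r\sum q_i(\nabla c_i^Ty)^2$. By (3.5) and Lemma 3.1, the second term is $O(\sqrt r\,|\alpha|^2)$ when $y=Z\alpha$. By (3.6), the $\beta$-component of the minimizer tends to zero. Hence $\Pi$ tends to the orthogonal projector onto $T(\bar z)$.

Compare $\hat\lambda$ in (3.11) with a dominant multiplier at $x(\theta)$. By the continuity in Corollary 2.1(b), $\bar\lambda$ attains the maximal trace at $\bar z$. So $\bar\lambda$ is dominant, and for it (2.8) equals the positive definite matrix $F''$.

Lemma 3.2 now applies with $t=\sqrt r$, since $tq_i|\nabla_a\sigma_i|^2\le C\sqrt r$. It shows that the estimate is eventually defined and tends to $X(\bar\theta,\bar\lambda)=dx(\bar\theta)/d\theta$. The sequence was arbitrary, so compactness gives both assertions uniformly. ∎

## 4. Examples

Each example satisfies (i)–(iii) at the origin. We display the solutions for $v=0$.

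**Example 1** ((C3) without constant rank in a neighborhood).

$$\min\ x_4+\tfrac12x_1^2-\epsilon x_1\quad\text{s.t.}\quad x_4\ge x_2,\quad x_4\ge-x_2,\quad x_4\ge x_3,\quad x_4\ge-(1+x_1)x_3 .$$

The multipliers at the origin satisfy $u_1=u_2$, $u_3=u_4$ and $u_1+u_3=\frac12$. If either pair of constraints is binding at a nearby feasible point, then $x_2=x_3=x_4=0$. So (C3) holds and Theorem 3.2 applies. No constraint is redundant, and the four gradients have rank 3 at the origin but rank 4 whenever $x_3\ne0$.

**Example 2** ((C2) without (C3)).

$$\min\ x_2+\tfrac12x_1^2-\epsilon x_1\quad\text{s.t.}\quad x_2\ge x_1^3,\quad x_2\ge-x_1^3 .$$

Here $M=\{x_2=|x_1|^3\}$ and $d=1$. Both constraints are binding only at $x_1=0$, where their gradients agree and their Hessians vanish. So (C2) holds, and the estimates converge uniformly.

The solution satisfies $x_1+3x_1|x_1|=\epsilon$ and is not twice differentiable. Its multiplier is $(1,0)$ for $\epsilon>0$ and $(0,1)$ for $\epsilon<0$. Thus the estimates can converge uniformly although no continuous choice of multipliers exists.

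**Example 3** ((C1) without (C2)).

$$\min\ x_2+\tfrac12x_1^2-\epsilon x_1\quad\text{s.t.}\quad x_2\ge x_1^2,\quad x_2\ge0 .$$

The solution has $x_1=\epsilon/3$. At $\epsilon=0$ the penalty minimizer is $(0,2r)$, with $u=(\frac12,\frac12)$. The usual estimate of $dx_1/d\epsilon$ is $1/(1+2u_1)=\frac12$ for every $r$. Program (3.11) gives $\hat\lambda_1=(1+r^{1/4})/(1+2r)$, and the corrected estimate $1/(1+2\hat\lambda_1)$ tends to $\frac13$.

The failure is not peculiar to the logarithm. Consider any $C^2$ penalty function $f+\Psi_r(g_1,g_2)$ that has a unique, nondegenerate stationary point near the origin for either ordering of the constraints. At $\epsilon=0$, symmetry gives $x_1=0$, so the point is the same for both orderings. The numbers $u_i=-\partial_i\Psi_r$ sum to 1, and the two estimates are $1/(1+2u_1)$ and $1/(1+2u_2)$. They cannot both tend to $\frac13$.

**Example 4** (a Lipschitz solution with unbounded estimates).

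$$\min\ x_2+\tfrac12x_1^2-\epsilon_1x_1\quad\text{s.t.}\quad x_2\ge x_1^2+\epsilon_2,\quad x_2\ge x_1^2-\epsilon_2,\quad x_2\ge0 .$$

The solution is $(\epsilon_1/3,\ \epsilon_1^2/9+|\epsilon_2|)$, while the penalty minimizer has $x_1=\epsilon_1/(3-2u_3)$. Put $\epsilon_1=\sqrt r$ and $\epsilon_2=tr$. By scaling, $u_3=r/x_2$ depends only on $t$. It is not constant, since $0<u_3<1/|t|$. Hence $\partial x_1/\partial\epsilon_2$ is of order $r^{-1/2}$ for some $t$. The boundedness in Proposition 3.1 thus fails if differentiability of the solution is weakened to Lipschitz continuity.

## 5. Computational remarks

The corrected estimate uses only derivatives of the problem functions, up to second order, at the penalty minimizer. It requires no knowledge of $x(\theta)$, of the binding set, or of the rank $d$. Its additional cost is one linear program in the multipliers and two matrix factorizations of order $n$.

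Conditions (C1)–(C3) involve all points of $M$ near $z^*$, so they are not tests at a single point. The results concern exact stationary points, and no numerical experiments are reported here.

## 6. A note concerning related results

The set $M$ is a parametric version of the locally minimal identifiable set of Drusvyatskiy and Lewis [1]. Deriving a $C^1$ solution from a smooth active manifold is the argument of Lewis [13]. Hang and Sarabi [8, 9] relate continuously differentiable solution maps to strict proto-differentiability. They characterize that property by a relative interior condition for nondegenerate composite problems, and show that for general functions it does not imply partial smoothness. The first part of Lemma 2.1 is Minty's parametrization, as used for prox-regular functions by Poliquin and Rockafellar [14].

Maximization of the Lagrangian Hessian over the multipliers appears in Shapiro's directional derivative formula [17]. That formula motivates (3.11). The independence of the Hessian form from the multiplier, expressed by (2.4), is known under the constant rank constraint qualification; see Gfrerer and Mordukhovich [5].

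For a fixed inequality constrained problem with a strictly complementary multiplier, uniqueness of the barrier minimizer, its $O(r)$ error and the limit of its multipliers are established in [18]; see also [7]. The corresponding parts of Proposition 3.1, and the scaling $b=r\zeta$, follow that work. Those results concern one parameter value at a time. Examples 2 and 3 show why uniformity is a separate question: both satisfy the hypotheses of [18] at every small $\epsilon$, yet the estimates converge uniformly in only one of them.

Under linear independence and a strong second order condition, Frey et al. [4] and Xu et al. [19] study barrier smoothings at points where the solution need not be differentiable. That case is outside Theorems 3.1–3.3. Zuliani, Balta and Lygeros [20] construct a surrogate derivative under a constant rank condition. They prove that it agrees with the true derivative under linear independence and a strong second order condition. Theorem 3.3 recovers the true derivative with dependent gradients, whenever (i)–(iii) hold and the solution is differentiable near the given parameter.

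## References

[1] D. Drusvyatskiy and A.S. Lewis, "Optimality, identifiability, and sensitivity", *Mathematical Programming* 147 (2014) 467–498.

[2] A.V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods", *Mathematical Programming* 10 (1976) 287–311.

[3] A.V. Fiacco and G.P. McCormick, *Nonlinear programming: Sequential unconstrained minimization techniques* (Wiley, New York, 1968).

[4] J. Frey, K. Baumgärtner, G. Frison, D. Reinhardt, J. Hoffmann, L. Fichtner, S. Gros and M. Diehl, "Differentiable nonlinear model predictive control", arXiv:2505.01353.

[5] H. Gfrerer and B.S. Mordukhovich, "Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions", *SIAM Journal on Optimization* 25 (2015) 2081–2119.

[6] G. Glaeser, "Racine carrée d'une fonction différentiable", *Annales de l'Institut Fourier* 13 (1963) 203–210.

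[7] C. Grossmann, D. Klatte and B. Kummer, "Convergence of primal-dual solutions for the nonconvex log-barrier method without LICQ", *Kybernetika* 40 (2004) 571–584.

[8] N.T.V. Hang and E. Sarabi, "Smoothness of subgradient mappings and its applications in parametric optimization", arXiv:2311.06026.

[9] N.T.V. Hang and E. Sarabi, "A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions", arXiv:2411.00655.

[10] X. Jiang, J. Li, M. Hong and S. Zhang, "A barrier function approach for bilevel optimization with coupled lower-level constraints: Formulation, approximation and algorithms", arXiv:2410.10670.

[11] K. Jittorntrum, "Solution point differentiability without strict complementarity in nonlinear programming", *Mathematical Programming Study* 21 (1984) 127–138.

[12] M. Kojima, "Strongly stable stationary solutions in nonlinear programs", in: S.M. Robinson (ed.), *Analysis and computation of fixed points* (Academic Press, New York, 1980) 93–138.

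[13] A.S. Lewis, "Active sets, nonsmoothness, and sensitivity", *SIAM Journal on Optimization* 13 (2002) 702–725.

[14] R.A. Poliquin and R.T. Rockafellar, "Prox-regular functions in variational analysis", *Transactions of the American Mathematical Society* 348 (1996) 1805–1838.

[15] D. Ralph and S. Dempe, "Directional derivatives of the solution of a parametric nonlinear program", *Mathematical Programming* 70 (1995) 159–172.

[16] S.M. Robinson, "Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems", *SIAM Journal on Numerical Analysis* 13 (1976) 497–513.

[17] A. Shapiro, "Sensitivity analysis of nonlinear programs and differentiability properties of metric projections", *SIAM Journal on Control and Optimization* 26 (1988) 628–645.

[18] S.J. Wright and D. Orban, "Properties of the log-barrier function on degenerate nonlinear programs", *Mathematics of Operations Research* 27 (2002) 585–613.

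[19] M. Xu, Y.-H. Dai, X.-W. Liu and B. Wang, "Enhanced barrier-smoothing technique for bilevel optimization with nonsmooth mappings", arXiv:2408.09661.

[20] R. Zuliani, E.C. Balta and J. Lygeros, "Differentiable-by-design nonlinear optimization for model predictive control", arXiv:2509.12692.
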